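\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}
\title{Optimal complexity and sharp stepsize ranges of multiobjective conjugate gradient methods without line search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies unconstrained minimization of several smooth functions by the conjugate gradient methods without line search of Chen, Zhao, Tang and Yang (arXiv:2312.02461). For five parameter rules they proved that the criticality measure has lower limit zero. We show that all five methods reach an $\varepsilon$-critical point within $O(\varepsilon^{-2})$ iterations, which is the optimal order. Convexity, bounded level sets and descent hypotheses are not needed. For each rule we determine the exact range of the stepsize constant in which convergence is guaranteed, and for four rules it is twice the known range. The truncated Hestenes--Stiefel method converges throughout the doubled range, but has a complexity bound only on its lower half. We also decide when the lower limit in the five known theorems is a limit. In four of them it always is. In the Fletcher--Reeves theorem this is guaranteed exactly when $\xi(1+q)<1$, where $\xi$ is the damping factor and $q$ is the normalized stepsize constant.
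\end{abstract}
\end{frontmatter}

\section{Introduction}

Many problems in engineering, economics and machine learning ask for several criteria to be made small at once. The criteria rarely share a minimizer, so one looks for Pareto optimal points, where no criterion can be lowered without raising another.

Scalarization \cite{M} reduces such a problem to a single objective, at the price of parameters that must be chosen in advance. Descent methods avoid this choice. Examples are the steepest descent method \cite{FS,GS}, the Newton method \cite{FGS} and the conjugate gradient (CG) method \cite{LP}.

The problem considered here is
\begin{equation}\label{mop}
\min_{x\in\R^n}\ F(x)=(f_1(x),\ldots,f_m(x))^\top,
\end{equation}
with $F$ continuously differentiable. The CG methods of Lucambio P\'erez and Prudente \cite{LP} have the form
\begin{equation}\label{iter}
x^{k+1}=x^k+t_kd^k,\qquad d^0=v^0,\qquad d^k=v^k+\beta_kd^{k-1}\quad(k\ge1),
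\end{equation}
where $v^k=v(x^k)$ is the steepest descent direction (see Section \ref{sec:2}). Put $\psi(x,d)=\max_i\langle\nabla f_i(x),d\rangle$ and
\begin{equation}\label{notation}
\begin{aligned}
g_k&=\|v^k\|,& Y_k&=\psi(x^k,d^{k-1})-\psi(x^{k-1},d^{k-1}),\\
p_k&=-\psi(x^k,d^k),\qquad& E_k&=\psi(x^{k-1},v^k)-\psi(x^k,v^k).
\end{aligned}
\end{equation}
The Fletcher--Reeves (FR), conjugate descent (CD), Dai--Yuan (DY), Polak--Ribi\`ere--Polyak (PRP) and Hestenes--Stiefel (HS) parameters are
\[
\beta_k^{\rm FR}=\frac{g_k^2}{g_{k-1}^2},\quad
\beta_k^{\rm CD}=\frac{g_k^2}{p_{k-1}},\quad
\beta_k^{\rm DY}=\frac{g_k^2}{Y_k},\quad
\beta_k^{\rm PRP}=\frac{E_k}{g_{k-1}^2},\quad
\beta_k^{\rm HS}=\frac{E_k}{Y_k}.
\]

In \cite{LP} the stepsize comes from a Wolfe search. Chen, Zhao, Tang and Yang \cite{CZTY}, extending a scalar formula of Sun and Zhang \cite{SZ}, took instead
\begin{equation}\label{step}
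t_k=-\frac{\delta\,\psi(x^k,d^k)}{(d^k)^\top B^kd^k},
\end{equation}
where $B^k$ is symmetric with eigenvalues in $[a_{\min},a_{\max}]$. Let $L$ be a Lipschitz constant of the gradients and set
\[
q=L\delta/a_{\min}.
\]
Their main results \cite[Theorems 4.1--4.5]{CZTY} state that $\liminf_k g_k=0$ if $q<1$, the initial level set is bounded, and the hypotheses in the second column of Table \ref{tab} hold. The revised version \cite{CTZY} replaces the descent hypotheses by a restart. It keeps the stepsize range, the strong convexity and the conclusion.

Two recent papers on Wolfe searches are close to our subject. Lucambio P\'erez and Prudente \cite{LP2} obtained $\liminf_k g_k=0$ for the undamped FR and DY methods. Liu et al.\ \cite{Liu} obtained $g_k\to0$ and complexity $O(\varepsilon^{-2})$ after regularizing $\beta_k$, so that sufficient descent and a bound on $\|d^k\|$ hold by construction. For $m=1$, complexity bounds are known for CG methods with suitable restart tests \cite{CR,NKA}, and for exact searches on strongly convex functions \cite{DFST}. Also for $m=1$, short steps are known to make PRP converge \cite{GL,Dai}, and Labat and Idier \cite{LI} enlarged the stepsize range of \cite{SZ} for a family containing PRP and HS.

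In this paper we analyze the methods of \cite{CZTY} without regularizing their parameters. The results are the following.
\begin{enumerate}
\item All five methods reach $g_k<\varepsilon$ within $O(\varepsilon^{-2})$ iterations on nonconvex problems, in the ranges of Table \ref{tab}. This is the order of steepest descent \cite{FVV}, and no dimension-independent bound for a first-order method has a better order, even for $m=1$ \cite{CDHS}. To our knowledge the bound for the truncated HS method is new also in the scalar case.
\item Every upper bound on $q$ in Table \ref{tab} is best possible. The only endpoint left undecided is the complexity of CD at $q=1$.
\item In Theorems 4.2--4.5 of \cite{CZTY} one has $\sum_kg_k^2<\infty$, and in the two that assume strong convexity the iterates converge linearly. In Theorem 4.1 of \cite{CZTY}, which allows $|\beta_k|\le\xi\beta_k^{\rm FR}$, the lower limit can be replaced by a limit if and only if $\xi(1+q)<1$.
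\end{enumerate}
The main device is to compare the slope along $d^k$ with the smallest of $g_0,\ldots,g_k$, rather than with $g_k$.

\begin{table}[ht]\centering\small
\caption{Known and new ranges. Here $a_+=\max\{a,0\}$.}\label{tab}
\begin{tabular}{llll}\toprule
$\beta_k$&Hypotheses in \cite{CZTY} besides $q<1$&$\liminf g_k=0$&$O(\varepsilon^{-2})$\\\midrule
$\xi\beta_k^{\rm FR}$&$\xi<1$, descent&$q<2$, $\xi\le1$&$q<2$, $\xi<1$\\
$\beta_k^{\rm CD}$&none&$q\le1$&$q<1$\\
$\xi(\beta_k^{\rm DY})_+$&strong convexity, small $\xi$&$q<2$, $\xi\le1$&$q<2$, $\xi<1$\\
$\beta_k^{\rm PRP}$ or $(\beta_k^{\rm PRP})_+$&truncation, descent&$q<2$&$q<2$\\
$(\beta_k^{\rm HS})_+$&strong convexity, descent&$q<2$&$q\le1$\\\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:2} collects basic facts, and Section \ref{sec:3} derives the properties of the stepsize. The convergence theorems are in Section \ref{sec:4}. Section \ref{sec:5} gives the examples that prove sharpness, and Section \ref{sec:6} lists what remains open.

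\section{Preliminaries}\label{sec:2}

The norm is Euclidean, and $\preceq$ is the componentwise order of $\R^m$.

\begin{definition}[\cite{M,FS}]
A point $x$ is \emph{Pareto optimal} if $F(y)\preceq F(x)$ implies $F(y)=F(x)$. It is \emph{weakly Pareto optimal} if no $y$ has $f_i(y)<f_i(x)$ for all $i$. A vector $d$ with $\psi(x,d)<0$ is a \emph{descent direction} at $x$, and $x$ is \emph{Pareto critical} if there is none.
\end{definition}

The function $\psi(x,\cdot)$ is sublinear. The steepest descent direction $v(x)$ is the minimizer of $\psi(x,d)+\|d\|^2/2$ over $d\in\R^n$.

\begin{proposition}[\cite{FS,GS}]\label{prop:v}
The vector $-v(x)$ is the element of least norm in the convex hull of $\nabla f_1(x),\ldots,\nabla f_m(x)$, and $\psi(x,v(x))=-\|v(x)\|^2$. The map $v$ is continuous and vanishes exactly at the Pareto critical points.
\end{proposition}

Since $\langle v(x),d\rangle$ is an average of the numbers $-\langle\nabla f_i(x),d\rangle$, we have
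\begin{equation}\label{sandwich}
-\psi(x,d)\le\langle v(x),d\rangle\le\psi(x,-d).
\end{equation}

\begin{lemma}\label{lem:lip}
If $\|\nabla f_i(x)-\nabla f_i(y)\|\le a$ for all $i$, then $|\psi(x,d)-\psi(y,d)|\le a\|d\|$ and $\big|\|v(x)\|-\|v(y)\|\big|\le a$.
\end{lemma}
\begin{proof}
Each term in the maximum defining $\psi$ changes by at most $a\|d\|$. Each convex combination of the gradients changes by at most $a$ in norm.
\end{proof}

\section{The stepsize and its properties}\label{sec:3}

The estimates of this section hold for every choice of $\beta_k$. The following assumptions are in force throughout Sections \ref{sec:3} and \ref{sec:4}.

\begin{assumption}
Each $f_i$ is bounded below on $\mathcal L=\{x:F(x)\preceq F(x^0)\}$.
\end{assumption}
\begin{assumption}
Each $\nabla f_i$ is $L$-Lipschitz on an open set $\mathcal B\supset\mathcal L$.
\end{assumption}
\begin{assumption}
The eigenvalues of all $B^k$ lie in $[a_{\min},a_{\max}]\subset(0,\infty)$, and $0<q<2$.
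\end{assumption}

We use the constants
\[
\Delta_i=f_i(x^0)-\inf_{\mathcal L}f_i,\qquad \Delta=\min_i\Delta_i,\qquad \Delta_\Sigma=\sum_i\Delta_i,\qquad
\omega=\Big(1-\frac q2\Big)\frac{\delta}{a_{\max}}.
\]
For $B^k=I$ one has $1/\omega=2L/(q(2-q))$. Consider \eqref{iter} with descent directions and the stepsize \eqref{step}, and define
\[
\gamma_k=\min_{j\le k}g_j,\qquad \tau_k=\frac{p_k}{\|d^k\|},\qquad T_k=\frac{\psi(x^k,-d^k)}{\|d^k\|}.
\]
Thus $\tau_k$ and $T_k$ are the smallest and the largest rates at which the objectives decrease along $d^k$. We have $\tau_0=g_0$ and, by \eqref{sandwich}, $0<\tau_k\le\min\{g_k,T_k\}$. Formula \eqref{step} is used only through its consequence
\begin{equation}\label{length}
\frac{\delta}{a_{\max}}\,\tau_k\le\|x^{k+1}-x^k\|\le\frac qL\,\tau_k.
\end{equation}

\begin{lemma}\label{lem:zou}
All iterates lie in $\mathcal L$, and $f_i(x^k)-f_i(x^{k+1})\ge\omega\tau_k^2$ for all $i$ and $k$. Moreover,
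\begin{equation}\label{zou}
\sum_k\tau_k^2\le\frac\Delta\omega,\qquad \sum_k\tau_kT_k\le\frac{\Delta_\Sigma}{\omega}.
\end{equation}
\end{lemma}
\begin{proof}
Suppose $x^k\in\mathcal L$. Put $u=d^k/\|d^k\|$, $\ell=\|x^{k+1}-x^k\|$ and $a_i=-\langle\nabla f_i(x^k),u\rangle\ge\tau_k$. If $0\le s\le\ell$ and the segment $[x^k,x^k+su]$ lies in $\mathcal B$, then \eqref{length} gives
\[
f_i(x^k+su)\le f_i(x^k)-sa_i+\frac L2s^2\le f_i(x^k)-\Big(1-\frac q2\Big)sa_i .
\]
Let $\bar s$ be the supremum of these $s$. Since $\mathcal L$ is closed, $x^k+\bar su\in\mathcal L$. Since $\mathcal B$ is open, $\bar s=\ell$. Hence $x^{k+1}\in\mathcal L$ and
\[
f_i(x^k)-f_i(x^{k+1})\ge\omega\tau_ka_i.
\]
Summing over $k$ with $a_i\ge\tau_k$ gives the first bound in \eqref{zou}. Summing over $i$ and $k$ with $\sum_ia_i\ge T_k$ gives the second.
\end{proof}

\begin{remark}
For $q<1$, finiteness of the first sum is the Zoutendijk condition of \cite{CZTY}. The second bound is the counterpart for \eqref{step} of an estimate for Wolfe steps in \cite[Lemma 4.2]{LP2}.
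\end{remark}

\begin{lemma}
For $k\ge1$ and all $i$,
\begin{gather}
|g_k-g_{k-1}|\le q\tau_{k-1},\qquad |Y_k|\le qp_{k-1},\qquad |E_k|\le q\tau_{k-1}g_k,\label{one}\\
|\langle\nabla f_i(x^k),d^{k-1}\rangle|\le3T_{k-1}\|d^{k-1}\|.\label{cross}
\end{gather}
For every $\beta\ge0$,
\begin{equation}\label{basic}
-\psi(x^k,v^k+\beta d^{k-1})\ge g_k^2+\beta(p_{k-1}-Y_k)\ge g_k^2+(1-q)\beta p_{k-1}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{length}, $\|\nabla f_i(x^k)-\nabla f_i(x^{k-1})\|\le q\tau_{k-1}$, so Lemma \ref{lem:lip} gives \eqref{one}. The left side of \eqref{cross} is at most $(T_{k-1}+q\tau_{k-1})\|d^{k-1}\|$. Finally, \eqref{basic} follows from the sublinearity of $\psi(x^k,\cdot)$ and \eqref{one}.
\end{proof}

\section{Convergence analysis}\label{sec:4}

We treat the FR, CD, DY, PRP and HS parameters in turn, and then convex problems. Algorithm \ref{alg} is the method of \cite{CZTY} with the restart of \cite{CTZY}.

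\begin{algorithm}[ht]
\caption{CG method without line search}\label{alg}
\begin{algorithmic}[1]
\State Choose $x^0\in\R^n$.
\For{$k=0,1,2,\ldots$}
\State Compute $v^k$, and stop if $v^k=0$.
\State If $k\ge1$, choose $\beta_k$, and reset it to $0$ if $\psi(x^k,v^k+\beta_kd^{k-1})\ge0$.
\State Compute $d^k$, $t_k$ and $x^{k+1}$ from \eqref{iter} and \eqref{step}.
\EndFor
\end{algorithmic}
\end{algorithm}

By \eqref{basic}, no reset occurs if $q\le1$ and the parameters are nonnegative, and then $p_k\ge g_k^2$. Nor does one occur under the descent hypotheses of \cite{CZTY}. Every condition imposed on $\beta_k$ below allows $\beta_k=0$, so it survives a reset. We assume that the algorithm does not stop. If it does, the iteration bounds hold with the same proofs.

\begin{definition}
Let $c>0$ and let $M$ be a positive integer. A run has \emph{property} $\mathrm P(c,M)$ if, for every $N\ge1$, at least $N/M$ of the indices $k<N$ satisfy $\tau_k\ge c\gamma_k$.
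\end{definition}

Counting a fixed fraction of good iterations is an idea of Byrd and Nocedal \cite{BN} from the analysis of quasi-Newton methods.

\begin{lemma}\label{lem:count}
Suppose that $\mathrm P(c,M)$ holds. Then
\begin{equation}\label{gsum}
\sum_k\gamma_k^2\le\frac{M\Delta}{c^2\omega},
\end{equation}
and $\gamma_k=o(k^{-1/2})$. For every $\varepsilon>0$ there is $k\le M\Delta/(c^2\omega\varepsilon^2)$ with $g_k<\varepsilon$.
\end{lemma}
\begin{proof}
Let $k_0<k_1<\cdots$ be the indices with $\tau_k\ge c\gamma_k$. Taking $N=jM+1$ shows that $k_j\le jM$. Since $\gamma_k$ is nonincreasing,
\[
\sum_k\gamma_k^2\le M\sum_j\gamma_{jM}^2\le M\sum_j\gamma_{k_j}^2\le\frac M{c^2}\sum_k\tau_k^2,
\]
and \eqref{zou} gives \eqref{gsum}. A nonincreasing summable sequence is $o(1/k)$. Finally, if $g_k\ge\varepsilon$ for all $k<N$, then $(N/M)c^2\varepsilon^2\le\Delta/\omega$.
\end{proof}

\begin{theorem}\label{th:fr}
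Consider Algorithm \ref{alg} with $0\le\beta_k\le\xi\beta_k^{\rm FR}$, where $0<\xi\le1$, and put $\theta=\xi(1+q)$.
\begin{enumerate}
\item[(i)] If $\xi<1$, then $\mathrm P((1-\xi)/2,2)$ holds. Hence $g_k<\varepsilon$ for some $k\le8\Delta/((1-\xi)^2\omega\varepsilon^2)$.
\item[(ii)] If $\theta<1$, then $\sum_kg_k^2\le40\Delta/((1-\theta)^2\omega)$.
\item[(iii)] If $\xi=1$, then $\liminf_kg_k=0$.
\item[(iv)] Assume only $|\beta_k|\le\xi\beta_k^{\rm FR}$, and let $\mathcal L$ be bounded. Then $\liminf_kg_k=0$ if $\xi<1$, and $g_k\to0$ if $\theta<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{one}, $g_k\le(1+q)g_{k-1}$. For either sign of $\beta_k$, the triangle inequality therefore gives
\[
\frac{\|d^k\|}{g_k^2}\le\frac1{g_k}+\xi\frac{\|d^{k-1}\|}{g_{k-1}^2},\qquad
\frac{\|d^k\|}{g_k}\le1+\theta\frac{\|d^{k-1}\|}{g_{k-1}}.
\]
By induction,
\begin{equation}\label{frd}
\|d^k\|\le\frac{g_k^2}{(1-\xi)\gamma_k}\quad\text{if }\xi<1,\qquad
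\|d^k\|\le\frac{g_k}{1-\theta}\quad\text{if }\theta<1.
\end{equation}
Put $r_k=p_k/g_k^2$. In cases (i)--(iii), \eqref{basic} and $q<2$ give
\begin{equation}\label{two}
r_0=1,\qquad r_k+r_{k-1}\ge1\quad(k\ge1),
\end{equation}
as in the scalar analysis of \cite{DHL}.

(i) By \eqref{two}, at least $N/2$ of the indices $k<N$ have $r_k\ge1/2$. By \eqref{frd}, $\tau_k\ge(1-\xi)r_k\gamma_k$.

(ii) By \eqref{frd}, $\tau_k\ge(1-\theta)r_kg_k$. If $r_k\ge1/2$, then $g_k\le2\tau_k/(1-\theta)$. Otherwise $r_{k-1}\ge1/2$, and $g_k\le3g_{k-1}\le6\tau_{k-1}/(1-\theta)$. Square, sum and apply \eqref{zou}.

(iii) Suppose that $g_k\ge\varepsilon>0$ for all $k$. Put $Z_k=\|d^k\|^2/g_k^4$, $R_k=T_k\|d^k\|/g_k^2\ge r_k$ and $\pi_k=\tau_kT_k$, so that $\pi_kZ_k=r_kR_k$. From \eqref{iter},
\begin{equation}\label{ident}
\|d^k\|^2-\beta_k^2\|d^{k-1}\|^2=2\langle v^k,d^k\rangle-g_k^2=g_k^2+2\beta_k\langle v^k,d^{k-1}\rangle.
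\end{equation}
Estimate the middle expression by \eqref{sandwich} and the last one by \eqref{cross}. Dividing by $g_k^4$, we obtain
\[
Z_k-Z_{k-1}\le\varepsilon^{-2}\min\{2R_k,\ 1+6R_{k-1}\}.
\]
If $r_k\ge1/2$, then $2R_k\le4\pi_kZ_k$. If $r_{k-1}\ge1/2$, then $1+6R_{k-1}\le8R_{k-1}\le16\pi_{k-1}Z_{k-1}$. One of these cases occurs, so
\[
(1-4\pi_k/\varepsilon^2)Z_k\le(1+16\pi_{k-1}/\varepsilon^2)Z_{k-1}.
\]
Since $\sum_k\pi_k<\infty$, the sequence $\{Z_k\}$ is bounded. Then $r_k=\tau_k\sqrt{Z_k}\to0$, contradicting \eqref{two}.

(iv) Let $\xi<1$. We claim that $v(x^*)=0$ whenever a subsequence of $\{(x^k,d^k)\}$ converges to some $(x^*,e^0)$. Suppose that $v^*=v(x^*)\ne0$. The steps tend to zero, so $x^{k+l}\to x^*$ along this subsequence for each fixed $l$. After a diagonal extraction we have, for all $l\ge1$,
\[
\beta_{k+l}\to b_l\in[-\xi,\xi],\qquad d^{k+l}\to e^l=v^*+b_le^{l-1}.
\]
Since $p_{k+l}=\tau_{k+l}\|d^{k+l}\|\to0$, we get $\psi(x^*,e^l)=0$. Write $e^l=c_lv^*+b_l\cdots b_1e^0$, where $c_0=0$ and $c_l=1+b_lc_{l-1}$. The second summand tends to zero and $\psi(x^*,\cdot)$ is Lipschitz, so $\psi(x^*,c_lv^*)\to0$. By Proposition \ref{prop:v} and \eqref{sandwich}, $|\psi(x^*,cv^*)|\ge|c|\|v^*\|^2$ for every real $c$. Thus $c_l\to0$, which contradicts $c_l=1+b_lc_{l-1}$. This proves the claim.

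If $\inf_kg_k>0$, then $\{d^k\}$ is bounded by \eqref{frd} and the compactness of $\mathcal L$, and the claim gives a contradiction. If $\theta<1$, then $\{d^k\}$ is bounded in any case. Every accumulation point of $\{x^k\}$ is then Pareto critical, so $g_k\to0$.
\end{proof}

\begin{theorem}\label{th:cd}
Consider Algorithm \ref{alg} with $0\le\beta_k\le\beta_k^{\rm CD}$.
\begin{enumerate}
\item[(i)] If $q<1$, then $\tau_k\ge cg_k$ for all $k$, where $c=(1-q)/(1+q)$. Hence $\mathrm P(c,1)$ holds and $\sum_kg_k^2\le\Delta/(c^2\omega)$.
\item[(ii)] If $q=1$, then $\liminf_kg_k=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put $W=1/c$. We have $g_0/\tau_0=1\le W$. Suppose that $g_{k-1}/\tau_{k-1}\le W$, and let $s=\beta_kp_{k-1}/g_k^2\in[0,1]$. By \eqref{one}, $g_k/\tau_{k-1}\le W+q$. Also $\|d^k\|\le g_k+sg_k^2/\tau_{k-1}$, and $p_k\ge(1+(1-q)s)g_k^2$ by \eqref{basic}. Therefore
\[
\frac{g_k}{\tau_k}\le\frac{1+s(W+q)}{1+(1-q)s}=W-\frac{(W-1)(1-s)}{1+(1-q)s}\le W.
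\]
The bound on the sum follows from \eqref{zou}.

(ii) Since $p_{k-1}\ge g_{k-1}^2$, we have $\beta_k^{\rm CD}\le\beta_k^{\rm FR}$. Apply Theorem \ref{th:fr}(iii).
\end{proof}

Without convexity, the denominator $Y_k$ of the DY and HS parameters can be zero or arbitrarily small. We therefore state the conditions on these parameters without division. They allow $\xi(\beta_k^{\rm DY})_+$ and $(\beta_k^{\rm HS})_+$, respectively, with any nonnegative value when $Y_k=0$.

\begin{theorem}\label{th:dy}
Consider Algorithm \ref{alg} with $\beta_k\ge0$ and $\beta_kY_k\le\xi g_k^2$, where $0<\xi\le1$. Then no reset occurs, and the following hold.
\begin{enumerate}
\item[(i)] If $\xi<1$, then $\mathrm P(1-\xi,1)$ holds. Hence $g_k<\varepsilon$ for some $k\le\Delta/((1-\xi)^2\omega\varepsilon^2)$.
\item[(ii)] If $\xi=1$, then $\liminf_kg_k=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the chosen value of $\beta_k$, the two bounds in \eqref{basic} give
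\begin{equation}\label{dy}
p_k\ge(1-\xi)g_k^2+\beta_kp_{k-1},\qquad p_k\ge g_k^2-\beta_kp_{k-1}.
\end{equation}
Adding them yields $p_k\ge g_k^2/2$, so there is no reset.

(i) The first inequality in \eqref{dy} implies
\[
p_k\ge\min\{(1-\xi)g_k,\tau_{k-1}\}\,(g_k+\beta_k\|d^{k-1}\|).
\]
Thus $\tau_k\ge\min\{(1-\xi)g_k,\tau_{k-1}\}$, and $\tau_k\ge(1-\xi)\gamma_k$ by induction.

(ii) By \eqref{dy}, $\beta_k\|d^{k-1}\|\le p_k/\tau_{k-1}$. Divide \eqref{ident} by $\|d^k\|^2$ and use \eqref{sandwich} to get
\[
1\le\frac{\tau_k^2}{\tau_{k-1}^2}+\frac{2\tau_kT_k}{p_k}\le\frac{\tau_k^2}{\tau_{k-1}^2}+\frac{4\tau_kT_k}{g_k^2}.
\]
If $\inf_kg_k>0$, the last term is summable by \eqref{zou}. Then $\tau_k$ is bounded away from zero, contradicting \eqref{zou}.
\end{proof}

\begin{remark}
Theorems \ref{th:fr}(iii) and \ref{th:dy}(ii) adapt the arguments of \cite{LP2,DY}. The theorems of those papers do not apply directly, because \eqref{step} need not satisfy the Wolfe curvature condition.
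\end{remark}

We turn to the PRP and HS parameters. The first does not need to be truncated.

\begin{theorem}\label{th:prp}
Consider Algorithm \ref{alg} with $|\beta_k|\le|\beta_k^{\rm PRP}|$.
\begin{enumerate}
\item[(i)] We have $g_k<\varepsilon$ for some $k\le256\Delta_\Sigma/(\omega\varepsilon^2)$. If all $\beta_k\ge0$, then $\mathrm P(1/8,4)$ holds.
\item[(ii)] If $q<1$, then $\sum_kg_k^2\le13\Delta_\Sigma/((1-q)^2\omega)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S_k=\tau_k$ if all parameters are nonnegative, and $S_k=T_k$ otherwise. By \eqref{basic} or \eqref{cross}, respectively,
\[
p_k\ge g_k^2-3S_{k-1}|\beta_k|\|d^{k-1}\|.
\]
Define $U_0=1$ and $U_k=1+qU_{k-1}\tau_{k-1}/g_{k-1}$. By \eqref{one}, $|\beta_k|\le q\tau_{k-1}g_k/g_{k-1}^2$, and induction gives $\|d^k\|\le U_kg_k$. In particular $p_k\le U_k\tau_kg_k$. Combining these bounds, we obtain
\begin{equation}\label{prp}
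g_k\le U_k\tau_k+3qU_{k-1}\frac{\tau_{k-1}S_{k-1}}{g_{k-1}}.
\end{equation}

(i) Call $k$ good if $\tau_kS_k\ge g_k^2/64$, and bad otherwise. The index $0$ is good, and a bad index has $\tau_k<g_k/8$. Always $1\le U_k\le3U_{k-1}$. If $k-1$ is bad, then
\[
U_k\le1+\tfrac14U_{k-1}\le\tfrac54U_{k-1},\qquad g_{k-1}\le\tfrac43g_k,
\]
the last bound by \eqref{one}. If $k$ is bad too, dividing \eqref{prp} by $g_k$ gives
\[
1\le\tfrac18U_k+\tfrac18U_{k-1}\le\tfrac18+\tfrac5{32}U_{k-1}.
\]
Then $U_{k-1}\ge28/5$, and so $U_k\le\frac37U_{k-1}$.

Among the indices $k<N$, let $G$ be the number of good ones, and let $b$ be the number of bad ones with a bad predecessor. Then
\[
1\le U_{N-1}\le3^G(5/4)^G(3/7)^b.
\]
Since $15/4<(7/3)^2$, this forces $b\le2G$. At most $G$ bad indices have a good predecessor, so $N\le2G+b\le4G$. For $S_k=\tau_k$ this gives $\mathrm P(1/8,4)$. In either case, if $g_k\ge\varepsilon$ for all $k<N$, then $N\varepsilon^2/256\le\Delta_\Sigma/\omega$ by \eqref{zou}.

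(ii) Now $U_k\le U=1/(1-q)$. Multiply \eqref{prp} by $g_k$ and use $g_k\le2g_{k-1}$ to get $g_k^2\le U\tau_kg_k+6U\tau_{k-1}T_{k-1}$. Hence
\[
g_k^2\le U^2\tau_k^2+12U\tau_{k-1}T_{k-1}.
\]
Sum over $k\ge1$, add $g_0^2=\tau_0^2$ and apply \eqref{zou}.
\end{proof}

\begin{theorem}\label{th:hs}
Consider Algorithm \ref{alg} with $\beta_k\ge0$ and $\beta_kY_k\le|E_k|$.
\begin{enumerate}
\item[(i)] If $q\le1$, then $\mathrm P(1/(1+q),1)$ holds. Hence $g_k<\varepsilon$ for some $k\le(1+q)^2\Delta/(\omega\varepsilon^2)$.
\item[(ii)] For every $q<2$, $\liminf_kg_k=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $b=\beta_k\|d^{k-1}\|$, so that $\|d^k\|\le g_k+b$. By \eqref{one},
\begin{equation}\label{hs}
\beta_k(p_{k-1}-Y_k)\ge\tau_{k-1}(b-qg_k).
\end{equation}

(i) For $q\le1$ the left side of \eqref{hs} is also nonnegative. With \eqref{basic} we get
\[
p_k\ge g_k^2+\tau_{k-1}(b-qg_k)_+,\qquad \|d^k\|\le(1+q)g_k+(b-qg_k)_+.
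\]
Therefore $\tau_k\ge\min\{g_k/(1+q),\tau_{k-1}\}$, and $\tau_k\ge\gamma_k/(1+q)$ by induction.

(ii) Suppose that $\inf_kg_k>0$. Since $\tau_k\to0$, we have $g_k\ge(1+q)\tau_{k-1}$ for large $k$. For such $k$, \eqref{basic} and \eqref{hs} give
\[
p_k\ge g_k(g_k-q\tau_{k-1})+b\tau_{k-1}\ge\tau_{k-1}(g_k+b).
\]
So the positive sequence $\{\tau_k\}$ is eventually nondecreasing, a contradiction.
\end{proof}

For convex problems we measure progress by the merit function of \cite{TFY},
\[
\phi(x)=\sup_{y}\min_i\,(f_i(x)-f_i(y)).
\]
It is nonnegative and vanishes exactly at the weakly Pareto optimal points.

\begin{theorem}\label{th:cvx}
Let every $f_i$ be convex, let $\mathcal L$ have diameter $D<\infty$, and suppose that $\mathrm P(c,M)$ holds.
\begin{enumerate}
\item[(i)] For all $N\ge1$, $\phi(x^N)\le MD^2/(c^2\omega N)$.
\item[(ii)] If every $f_i$ is $\mu$-strongly convex, then $\phi(x^N)\le\Delta\exp(-2\mu\omega c^2N/M)$, and $\{x^k\}$ converges R-linearly to a Pareto optimal point.
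\item[(iii)] Let $q<1$ and $\beta_k\ge0$. In the settings of Theorems \ref{th:fr}(ii), \ref{th:cd}(i) and \ref{th:prp}(ii), $\{x^k\}$ converges to a weakly Pareto optimal point.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\mu=0$ in (i) and (iii). Averaging the convexity inequalities with the weights that represent $-v(x)$ gives
\begin{equation}\label{cvx}
\min_i\,(f_i(x)-f_i(y))\le\langle v(x),y-x\rangle-\frac\mu2\|y-x\|^2.
\end{equation}
Put $\phi_k=\phi(x^k)>0$. Only points $y\in\mathcal L$ matter in the supremum, so $\phi_0\le\Delta$. By Lemma \ref{lem:zou}, $\phi_{k+1}\le\phi_k-\omega\tau_k^2$.

(i) By \eqref{cvx}, $\phi_k\le\phi_j\le Dg_j$ for $j\le k$, so $\phi_k\le D\gamma_k$. Whenever $\tau_k\ge c\gamma_k$, it follows that $1/\phi_{k+1}\ge1/\phi_k+\omega c^2/D^2$. This happens for at least $N/M$ indices $k<N$.

(ii) In the same way $2\mu\phi_k\le\gamma_k^2$, and $\phi_{k+1}\le(1-2\mu\omega c^2)\phi_k$ at those indices. By \eqref{length}, $\|x^{k+1}-x^k\|\le(q/L)\sqrt{\phi_k/\omega}$, so the iterates converge R-linearly. The limit is Pareto critical by Lemma \ref{lem:count}, and hence Pareto optimal by \eqref{cvx}.

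(iii) We extend the quasi-Fej\'er argument of \cite{GS}. Let $x^*$ be an accumulation point. Then $F(x^*)\preceq F(x^k)$, so $\phi(x^*)=0$ by (i), and $\langle v^k,x^k-x^*\rangle\le0$ by \eqref{cvx}. Put $e_k=\langle d^k,x^k-x^*\rangle_+$. Since $t_k\|d^k\|^2\le p_k/L$ by \eqref{length}, we have
\[
e_k\le\beta_k(e_{k-1}+p_{k-1}/L),\qquad
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+2t_ke_k+\tau_k^2/L^2.
\]
It suffices to show that $\sum_kt_ke_k<\infty$, for then $\|x^k-x^*\|$ has a limit, which must be zero.

For CD, \eqref{basic} gives $p_k\ge(2-q)\beta_kp_{k-1}$. Hence $e_k/p_k\le(e_{k-1}/p_{k-1}+1/L)/(2-q)$, so $e_k/p_k$ is bounded. Then $t_ke_k\le\tau_k^2e_k/(Lp_k)$ is summable.

For FR and PRP, $\beta_k\le\theta g_k/g_{k-1}$ with $\theta=\xi(1+q)<1$ and $\theta=q<1$, respectively. Thus $\|d^k\|\le g_k/(1-\theta)$ and
\[
\frac{e_k}{g_k}\le\theta\Big(\frac{e_{k-1}}{g_{k-1}}+\frac{\tau_{k-1}}{(1-\theta)L}\Big).
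\]
So $\{e_k/g_k\}$ is square summable. Also $\|d^k\|\ge p_k/g_k\ge g_k$, and therefore $t_ke_k\le\tau_ke_k/(Lg_k)$ is summable.
\end{proof}

\section{Examples showing sharpness}\label{sec:5}

In this section $m=1$, $L=1$, $B^k=I$ and $\delta=q$. All objectives are coercive. The iteration is
\begin{equation}\label{scalar}
x^{k+1}=x^k-q\,\frac{\langle\nabla f(x^k),d^k\rangle}{\|d^k\|^2}\,d^k.
\end{equation}
A \emph{cutoff} is a smooth, compactly supported function with values in $[0,1]$.

\subsection{The stepsize ranges}

For $f(x)=x^2/2$ on $\R$, \eqref{scalar} reads $x^{k+1}=(1-q)x^k$. Hence no rule converges for $q\ge2$. The CD method already fails for $q>1$. Its sensitivity to overshooting under line searches was found by Dai and Yuan \cite{DYcd}.

\begin{proposition}
Let $1<q<2$. There are a strongly convex $f:\R^2\to\R$ with $1$-Lipschitz gradient and a point $x^0$ for which $\beta_k=\beta_k^{\rm CD}$ gives $\inf_kg_k>0$.
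\end{proposition}
\begin{proof}
Let $f(x)=\frac12\|x\|^2-\frac14(x_1-1)_+^2$ and $x^0=(1+2\eta,\eta)$. Then $d^0=-(1+\eta,\eta)$ and $\det(x^0,d^0)=-\eta^2$. Choose $\eta>0$ so small that $\|x^1\|<1$. By \eqref{basic}, $p_k\ge(2-q)g_k^2$, so no reset occurs. Since $f(x^k)\le f(x^1)<1/2$ for $k\ge1$, these iterates lie in the unit disc, where $\nabla f(x)=x$. Consequently
\[
\det(x^k,d^k)=\beta_k\det(x^{k-1},d^{k-1})\quad(k\ge1),\qquad
p_k=(2-q)\beta_kp_{k-1}\quad(k\ge2).
\]
Thus $\kappa_k=|\det(x^k,d^k)|/p_k$ satisfies $\kappa_k=\kappa_1(2-q)^{1-k}$ with $\kappa_1>0$. For $k\ge1$ we have $\tau_k^2=g_k^2/(1+\kappa_k^2)$, and \eqref{scalar} gives
\[
g_{k+1}^2=g_k^2\Big(1-\frac{q(2-q)}{1+\kappa_k^2}\Big).
\]
The factors are positive and $\kappa_k$ grows geometrically, so their infinite product is positive.
\end{proof}

Next we show that, for $q>1$, the convergence in Theorem \ref{th:hs}(ii) can be arbitrarily slow.

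\begin{proposition}
Let $1<q<2$ and $N\ge2$. There are $f:\R^2\to\R$ with $1$-Lipschitz gradient and a point $x^0$ with $\Delta\le1$ for which $\beta_k=(\beta_k^{\rm HS})_+$ gives $g_k\ge(q-1)/4$ for all $k\le N$.
\end{proposition}
\begin{proof}
Put $a=(q-1)/2$, $x^0=(1,0)$ and
\[
f_0(x)=\int_0^{x_1}\max\{s,-a\}\,ds+\tfrac12(|x_2|-1)_+^2-\eta x_2\chi(x).
\]
Here $\chi$ is a cutoff supported in the disc of radius $a$ about $(-2a,0)$, and equal to $1$ on the concentric open disc $\Omega$ of radius $a/2$. The first two terms are affine on the larger disc. For small $\eta\in(0,a/(4N))$, the gradient is therefore $1$-Lipschitz and $f_0(x^0)-\inf f_0<1$. On $\Omega$ we have $-\nabla f_0=w:=(a,\eta)$. Direct computation gives
\[
x^1=(-2a,0),\quad \beta_1^{\rm HS}=a+\frac{\eta^2}{1+a},\quad
d^1=\Big(-\frac{\eta^2}{1+a},\eta\Big),\quad p_1=\frac{\eta^2}{1+a}.
\]
In particular $0<\tau_1\le\eta$.

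First continue \eqref{scalar} with the constant gradient $-w$ and the descent directions $d^k=w+\beta d^{k-1}$, $2\le k\le N$, where $\beta>0$. As $\beta\to\infty$, each $\tau_k$ tends to $\tau_1$. So we can fix $\beta$ such that the resulting points $\bar x^1,\ldots,\bar x^N$ lie in $\Omega$. They are distinct, because $\langle w,\bar x^k\rangle$ increases strictly.

We now perturb the gradients so that $\beta$ becomes the HS parameter. Put $w^1=w$. For $k=2,\ldots,N$, choose $y^k$ on the circle
\[
\{y:\langle y,\,w^{k-1}+\beta d^{k-1}-y\rangle=0\}
\]
with $\langle y^k,d^{k-1}\rangle\ne0$, and set $w^k=w^{k-1}-y^k$ and $d^k=w^k+\beta d^{k-1}$. If the earlier $y^j$ are small, this circle is nondegenerate. It passes through $0$ and meets any line in at most two points, so $y^k$ can be arbitrarily small. Define $x^{k+1}$ by \eqref{scalar} with gradient $-w^k$. As the $y^j$ tend to zero, $x^k\to\bar x^k$ and $w^k\to w$.

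Fix cutoffs $\chi_2,\ldots,\chi_N$ with disjoint supports in $\Omega\setminus\{x^1\}$ and $\chi_k=1$ near $\bar x^k$. Let
\[
f(x)=f_0(x)+\sum_{k=2}^N\langle w-w^k,x-\bar x^k\rangle\chi_k(x).
\]
For small $y^j$, the gradient of $f$ is $1$-Lipschitz, $\Delta\le1$, $\nabla f(x^k)=-w^k$, $\|w^k\|\ge a/2$, and each $d^k$ is a descent direction. Finally, $Y_k=\langle y^k,d^{k-1}\rangle\ne0$ and $E_k=-\langle y^k,w^k\rangle$. The equation of the circle says $\langle y^k,d^k\rangle=0$, that is, $\beta_k^{\rm HS}=\beta$. So these points are the iterates of the truncated HS method.
\end{proof}

\subsection{The condition $\xi(1+q)<1$}

The last example shows that Theorem \ref{th:fr}(ii) and the second part of Theorem \ref{th:fr}(iv) cannot be extended. On a concave parabola the FR direction becomes very long. The method can then cross a region of large gradient almost along a level set. We repeat this crossing infinitely often along a nonconvergent gradient trajectory of a flat function, a type of trajectory familiar from \cite{AMA}.

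\begin{proposition}\label{prop:fr}
Let $0<q<2$, $0<\xi\le1$ and $\xi(1+q)\ge1$. There are a coercive $f:\R^3\to\R$ with $1$-Lipschitz gradient and a run of Algorithm \ref{alg} with $\beta_k\in\{0,\xi\beta_k^{\rm FR}\}$ that has a noncritical accumulation point.
\end{proposition}
\begin{proof}
\emph{Step 1: an invariant zigzag.} Write $x=(x_1,x_2,z)$. Take a smooth $w:(0,\infty)\to[-4,4]$ with $w(1)=4$ and $w(2z)=w(z)$, such that $\{z\in[1,2]:|w(z)|\le3\}$ consists of two disjoint intervals, each mapped affinely onto $[-3,3]$. For $0<\varepsilon<1$ and $z>0$ put
\[
\zeta(z)=\varepsilon e^{-1/z},\quad b(z)=\frac{w(z)-w(z-q\zeta(z))}{q},\quad
H(x)=\int_0^z(\zeta+bw')+b(z)(x_1-w(z)),
\]
and put $H=0$ for $z\le0$. We have $z-q\zeta(z)\ge z/4$, $w^{(l)}(z)=O(z^{-l})$ and $b(z)=\zeta(z)\int_0^1w'(z-sq\zeta(z))\,ds$. So on bounded sets each derivative of $H$ is $O(\varepsilon z^{-C}e^{-1/z})$ for some $C$, and $H$ is smooth.

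On the curve $\Gamma=\{(w(z),0,z):0<z\le1\}$ we have $\nabla H=(b,0,\zeta)$. Hence $x\mapsto x-q\nabla H(x)$ sends the point of $\Gamma$ at height $z$ to the point of $\Gamma$ at height $z-q\zeta(z)$.

Let $\alpha$ be a cutoff supported in $[-1,1]$ with $\alpha(0)=1$, and let $\chi_0$ be a cutoff equal to $1$ for $\|x\|\le10$. Define
\[
f_0=\chi_0\cdot(H+\varepsilon x_2\alpha(x_1))+\varepsilon(1-\chi_0)\|x\|^2,
\]
and fix $\varepsilon$ so small that $\|\nabla^2f_0\|\le1/2$. On $\Gamma$ and at the origin,
\begin{equation}\label{f0}
\nabla f_0=\nabla H+(0,\varepsilon\alpha(x_1),0).
\end{equation}

The set $\Gamma\cap\{|x_1|\le5/2\}$ consists of straight segments $\Sigma_1,\Sigma_2,\ldots$, listed by decreasing height. Let $z_j$ be the largest height on $\Sigma_j$, and let $V_j$ be the open $z_j^2$-neighborhood of $\Sigma_j$. For large $j$, the sets $V_j$ are disjoint, $V_j$ meets $\Gamma$ only in the line through $\Sigma_j$, and $-\nabla H$ is nonzero and points down along $\Sigma_j$ at each point of $\Sigma_j$. The first two derivatives of $H$ are $o(z_j^2)$ on $V_j$.

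We start at a point of $\Gamma$ with $x_1=4$. We take its height so small that every statement made for large $j$, here and below, holds for all lower segments, and that $q\|\nabla H\|<1/20$ on the part of $\Gamma$ below it. We shall modify $f_0$ inside each of these $V_j$ in turn.

\emph{Step 2: a concave piece.} Let $P:\R\to\R$ vanish outside $[-2,4]$, with $P'$ piecewise linear through $(-2,0)$, $(0,1)$, $(2,-1)$, $(4,0)$. Then $0\le P\le3/2$, $|P'|\le1$ and $|P''|\le1$ almost everywhere. Choose a smooth $\vartheta:\R^2\to[0,1]$ that is $0$ near the origin and $1$ outside a disc. After a dilation, $\|\nabla\vartheta\|\le1/4$ and $\|\nabla^2(\vartheta^2)\|\le1/3$. Put
\[
\Lambda(s,y)=P(s)(1-\vartheta(y)^2).
\]
Almost everywhere, the Hessian form of $\Lambda$ on a vector $(a,u)\in\R\times\R^2$ has absolute value at most
\[
(1-\vartheta^2)a^2+\vartheta|a|\|u\|+\tfrac12\|u\|^2\le a^2+\|u\|^2.
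\]
Thus $\nabla\Lambda$ is $1$-Lipschitz. Let the support of $\Lambda$ lie in the ball of radius $K$ about $0$.

Fix $j$. Let $e$ be the downward unit vector of $\Sigma_j$, and let $o$ be the higher of its two points with $|x_1|=2$. Parametrize $\Sigma_j$ by $o+se$, and put $\nu=\|\nabla H(o)\|$. Near $o$ we have $f_0=H$.

Let $\ell$ be the tangent affine function of $H$ at $o$. Let $\chi_1$ be a fixed radial cutoff, equal to $1$ on the unit ball and supported in the ball of radius $2$. For $0<\rho\le\nu$ define
\[
f_\rho(x)=f_0(x)+\chi_1\Big(\frac{x-o}{K\nu}\Big)(\ell(x)-H(x))+\rho^2\Lambda\Big(\frac{x-o}{\rho}\Big),
\]
where the $s$-axis of $\Lambda$ is placed along $e$.

For large $j$ the ball of radius $2K\nu$ about $o$ lies in $V_j$. On it, the sum of the first two terms has Hessian $O(\sup_{V_j}\|\nabla^2H\|)$ by Taylor's formula. So for large $j$ that Hessian has norm at most $1/2$, and the gradient of that sum is within $\nu/2$ of $-\nu e$. The third term is supported where the sum equals $\ell$. Hence $\nabla f_\rho$ is $1$-Lipschitz.

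On $\Sigma_j\cap\{|x_1|\ge1\}$ the gradient of $f_\rho$ is parallel to $e$. Put $\eta=\nu-\rho$ and $\sigma_\rho(s)=-\langle\nabla f_\rho(o+se),e\rangle$. By the construction and \eqref{f0},
\begin{equation}\label{slope}
\sigma_\rho(s)\le\eta+|s|/2\quad(s\le0),\qquad \sigma_\rho(s)=\eta+s\quad(0\le s\le2\rho),
\end{equation}
and $\sigma_\rho>0$ on $\Sigma_j$, except that $\sigma_\nu(0)=0$.

\emph{Step 3: the crossing.} Suppose that the current iterate lies on $\Gamma$ above $\Sigma_j$, and that $|x_1|>1$ on the arc from it to $\Sigma_j$. Let $\eta>0$ be small. Use $\beta_k=0$ up to and including the first iterate on $\Sigma_j$ with $s\ge0$. These iterates stay on $\Gamma$, and by \eqref{slope} and $q<2$ the last one has $s\le2\eta$.

From then on use $\beta_k=\xi\beta_k^{\rm FR}$. Let $k_*$ be the first later index with $g_k\ge\rho/2$. Up to $k_*$, \eqref{slope} shows that $d^k$ is a positive multiple of $e$ and that
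\[
g_k=(1+q)g_{k-1},\qquad
\frac{\|d^k\|}{g_k}=1+\xi(1+q)\frac{\|d^{k-1}\|}{g_{k-1}}\ge1+\frac{\|d^{k-1}\|}{g_{k-1}}.
\]
This phase begins with a gradient of norm at most $3\eta$ and ends with $\rho/2\le g_{k_*}\le3\rho/2$. Its number of steps therefore tends to infinity as $\eta\to0$, and so does $\|d^{k_*}\|$.

Let $\eta\to0$ along a sequence for which $x^{k_*}\to y^0=o+s_0e$, where $s_0\in[\nu/2,3\nu/2]$. Define $s_{l+1}=s_l+q\sigma_\nu(s_l)$ and $y^l=o+s_le$. Since $\sigma_\nu$ is continuous and positive for $s>0$, there is a first index $r$ for which $y^r$ has crossed the strip $|x_1|\le1$ and has $|x_1|\ge3/2$.

The gradients $\nabla f_\rho$ converge uniformly to $\nabla f_\nu$. By induction on $l\le r$,
\[
x^{k_*+l}\to y^l,\qquad \|d^{k_*+l}\|\to\infty,\qquad d^{k_*+l}/\|d^{k_*+l}\|\to e.
\]
Indeed, the first limit follows from \eqref{scalar}. The other two follow because $v^{k_*+l}$ stays bounded and $\beta_{k_*+l}$ has a positive limit. In particular, these are descent directions for small $\eta$.

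At the index $\bar k=k_*+r$ we take $\beta_{\bar k}=0$ instead. Since $y^{r+1}=y^r-q\nabla f_0(y^r)$, the vector
\[
h=\big(x^{\bar k}-q\nabla f_0(x^{\bar k})-y^{r+1}\big)/q
\]
tends to zero with $\eta$. Fix a cutoff $\chi_2$ equal to $1$ near $y^r$, supported in a closed ball about $y^r$ that lies in $V_j$ and contains neither $y^{r-1}$ nor $y^{r+1}$. Add $\langle h,x-y^r\rangle\chi_2(x)$ to $f_\rho$.

Now fix $\eta$ so small that the added term has Hessian norm at most $1/2$, has gradient $h$ at $x^{\bar k}$, and vanishes near all earlier iterates. We also require $\|x^{k_*+l}-y^l\|<z_j^2$ for $l\le r$. The gradient remains $1$-Lipschitz, and $x^{\bar k+1}=y^{r+1}\in\Gamma$. The hypothesis of Step 3 now holds for $\Sigma_{j+1}$.

\emph{Step 4: conclusion.} The modifications for different $j$ have disjoint supports, and none affects the iterates of an earlier stage. Each has a $(3/2)$-Lipschitz gradient and is supported in two balls whose radii tend to zero as $j\to\infty$. Their sum therefore converges in $C^1$. All partial sums, added to $f_0$, have $1$-Lipschitz gradients. So the limit $f$ has a $1$-Lipschitz gradient, and it is coercive.

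The run crosses the plane $x_1=0$ near every $\Sigma_j$, with steps tending to zero. Hence the origin is an accumulation point. No modification meets the strip $|x_1|\le1$, so $\nabla f(0)=(0,\varepsilon,0)\ne0$ by \eqref{f0}.
\end{proof}

\section{Conclusion and remarks}\label{sec:6}

With the stepsize \eqref{step}, the damped FR, CD, damped DY, PRP and truncated HS methods all have the optimal complexity $O(\varepsilon^{-2})$ on nonconvex multiobjective problems. We found the exact stepsize range in which each of them converges. We also determined when the lower limit in the theorems of \cite{CZTY} is a limit.

Some questions remain. We proved convergence, but no complexity bound, for the undamped FR and DY parameters, for FR parameters of arbitrary sign, and for CD at $q=1$. We have not decided whether $g_k\to0$ for DY and HS on nonconvex problems, or for CD and PRP when $q\ge1$ and they converge. Finally, Proposition \ref{prop:fr} uses the freedom, allowed in \cite[Theorem 4.1]{CZTY}, to take $\beta_k=0$ at chosen iterations. We do not have an example with $\beta_k=\xi\beta_k^{\rm FR}$ at every iteration.

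\end{document}
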